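# The Four Rates of Random-Subset Loss Bounds with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast-rate loss bounds of Hellström and Durisi compare the output distribution of a learning algorithm with a prior that may depend on a supersample. To evaluate the bounds, one takes both distributions to be isotropic Gaussians. For every binary concept class with at least three members, we determine the best worst-case rate that this procedure can certify on realizable data, over all architectures, algorithms, and priors of this form. For the PAC-Bayesian and single-draw bounds, exactly four rates occur. The rate is $1/n$ for finite classes, $\sqrt{\log n}/n$ for infinite classes with positive margin, and $n^{-1/3}$ for all remaining classes of finite Littlestone dimension. For every other class, the bounds do not vanish. The average bound has the same first two rates, but certifies nothing better than random guessing for any class without a margin.

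## I. Introduction

Information-theoretic loss bounds relate generalization to how much the output of a learning algorithm reveals about its input [1], [2]. In their original form, they cannot account for the learnability of thresholds on the line, even with a prior tailored to the data distribution [3]. The random-subset setting of [4] removes this obstacle. There, realizable learning of any VC class can be certified at rate $\log n/n$. The rate improves to $1/n$ if the class has a stable compression scheme [5], or if information is measured only through the losses [6].

Hellström and Durisi [7] derived fast-rate tail bounds in this setting and evaluated them for neural networks. Since the ideal prior is a mixture with $2^n$ components, they replaced it by one Gaussian, centered at the average of ten reruns of the training algorithm from a common initialization. The resulting divergence grew almost linearly in $n$. We ask which rates survive this replacement when everything else is chosen optimally.

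Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ with $|\mathcal H|\ge3$. A distribution $P$ is *realizable* on a finite set $\mathcal X_0\subseteq\mathcal X$ if it is the law of $(X,h(X))$ for some $h\in\mathcal H$ and some random $X\in\mathcal X_0$. The supersample $\tilde{\mathbf Z}$ consists of $n$ pairs of independent examples from $P$. An independent uniform vector $\mathbf S\in\{0,1\}^n$ selects one example from each pair for the training set $\mathbf Z(\mathbf S)$. The others form the test set $\mathbf Z(\bar{\mathbf S})$. A *Gaussian scheme* on $\mathcal X_0$ consists of

- an architecture, that is, a dimension $d$ and a measurable map from weights $w\in\mathbb R^d$ to classifiers $f_w\in\{\pm1\}^{\mathcal X_0}$;
- a seed $U$ independent of $(\tilde{\mathbf Z},\mathbf S)$, such as the common initialization in [7];
- a posterior $G=G(\mathbf Z(\mathbf S),U)=\mathcal N(\mu_1,\sigma_1^2I_d)$, from which $W$ is drawn;
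- a prior $Q=Q(\tilde{\mathbf Z},U)=\mathcal N(\mu_2,\sigma_2^2I_d)$.

The means and the positive variances are arbitrary measurable functions of the indicated arguments. We write $L_P(w)$ and $L_{\mathbf z}(w)$ for the classification error of $f_w$ under $P$ and on a sample $\mathbf z$. Let $\imath=\log\frac{dG}{dQ}(W)$ and $K=\mathbb E_G[\imath]=D(G\|Q)$. For suitable constants $\lambda\in(0,1)$ and $\gamma>1$, for instance $\lambda=1/3$ and $\gamma=2$, it is shown in [7, Thm. 1] that

$$\mathbb E\Big[\exp\Big(\lambda n\big(L_{\mathbf Z(\bar{\mathbf S})}(W)-\gamma L_{\mathbf Z(\mathbf S)}(W)\big)-\imath\Big)\Big]\le1. \tag{1}$$

The seed is accommodated by conditioning on it. Fix $\delta\in(0,1)$, let $\operatorname{clip}$ denote projection onto $[0,1]$, and set

$$b=\gamma L_{\mathbf Z(\mathbf S)}(W)+\frac{\imath+\log(1/\delta)}{\lambda n}.$$

The single-draw, PAC-Bayesian, and average bounds of [7] are

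$$B_{\rm sd}=\operatorname{clip}(b),\qquad B_{\rm pb}=\operatorname{clip}(\mathbb E_G[b]),\qquad B_{\rm av}=\operatorname{clip}\Big(\gamma\,\mathbb E[L_{\mathbf Z(\mathbf S)}(W)]+\frac{\mathbb E[K]}{\lambda n}\Big).$$

With probability at least $1-\delta$, the first bounds the test loss of $W$, and likewise the second bounds its mean under $G$. The third bounds $\mathbb E[L_P(W)]$. For each bound $B$, we study

$$V_n(\mathcal H)=\sup_{\mathcal X_0\text{ finite}}\ \inf_{\text{Gaussian schemes on }\mathcal X_0}\ \sup_{P\text{ realizable on }\mathcal X_0}\mathbb E[B]. \tag{2}$$

Thus, the architecture may grow freely with both $n$ and the domain.

The class has *margin $\rho$ on $\mathcal X_0$* if there are Euclidean unit vectors $\phi(x)$ and $v_h$ with $h(x)\langle v_h,\phi(x)\rangle\ge\rho$ for all $x\in\mathcal X_0$ and $h\in\mathcal H$. It has *positive margin* if one $\rho>0$ works for every finite $\mathcal X_0$, and *zero margin* otherwise. Its *Littlestone dimension* is its optimal mistake bound in online prediction. Finite classes have positive margin, and positive margin implies finite Littlestone dimension by the perceptron bound.

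*Contributions:* We show that $V_n(\mathcal H)$ has the order given in Table I, with constants depending only on $\mathcal H,\lambda,\gamma,\delta$. The upper bounds use the rerun prior of [7]. The lower bounds hold even if the prior also knows $P$.

**Table I.** The order of $V_n(\mathcal H)$.

| Class | Example | $B_{\rm pb}$ and $B_{\rm sd}$ | $B_{\rm av}$ |
|---|---|---|---|
| Finite | | $1/n$ | $1/n$ |
| Infinite, positive margin | singletons | $\sqrt{\log n}/n$ | $\sqrt{\log n}/n$ |
| Zero margin, finite Littlestone dimension | lines over $\overline{\mathbb F}_2$ | $n^{-1/3}$ | at least $1/2$ |
| Infinite Littlestone dimension | thresholds | constant | at least $1/2$ |

The closest earlier classification is the qualitative one in [8], which concerns unrestricted posteriors and priors without a supersample. There, fixed priors correspond to pure differential privacy, and distribution-dependent priors correspond to finite Littlestone dimension. Our fourth row extends the impossibility result of [3] to Gaussian priors that see the training data as part of the supersample.

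For the second row, the margin bound of [9] with a fixed Gaussian prior gives $\log n/n$. Priors centered at the expected weights of a support vector machine were analyzed through uniform stability in [10]. We use a leave-one-out estimate as in [11] instead.

The third row borrows random thresholds and interpolation between distributions from replicable learning [12], [13]. For the optimal dependence on accuracy and replicability in that problem, see [14]. Lower bounds for replicable learning do not transfer to our setting, since they hold also for finite classes, which lie in our first row.

## II. Limits of Gaussian Random-Subset Bounds

We first show that a Gaussian prior cannot be close to two posteriors that are far from each other. For $G=\mathcal N(\mu,\sigma^2I_d)$ and $G'=\mathcal N(\mu',\sigma'^2I_d)$, define

$$\Psi(G,G')=d\log\frac{\sigma^2+\sigma'^2+\|\mu-\mu'\|^2/d}{2\sigma\sigma'}.$$

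This is $d$ times the $\log\cosh$ of a hyperbolic distance, and part (b) below is classical [15].

**Lemma 1.** *The following hold in every dimension.*

*(a) $\Psi(G,G')\le D(G\|G')$ and $\int\sqrt{dG\,dG'}\le e^{-\Psi(G,G')/4}$.*

*(b) $\sqrt\Psi$ is a metric, and $e^{-\Psi/n}$ is a positive semidefinite kernel.*

*(c) For every $G_0$ and $r\ge0$, there is a distribution $R=R(G_0,r)$ such that $D(G\|R)\le8r$ whenever $\Psi(G,G_0)\le r$. For such $G$ and any event $\mathcal E$ with $G(\mathcal E)>0$,*

$$R(\mathcal E)\ge\exp\Big(-\frac{8r+\log2}{G(\mathcal E)}\Big). \tag{3}$$

*Proof:* (a) Let $x=(\sigma^2+\sigma'^2+\|\mu-\mu'\|^2/d)/(2\sigma'^2)$. Then $\Psi=d\log(\sigma'/\sigma)+d\log x$, whereas $D(G\|G')=d\log(\sigma'/\sigma)+d(x-1)$. This gives the first claim. The second follows from $\log(1+y)\le y$ and

$$-4\log\int\sqrt{dG\,dG'}=2d\log\frac{\sigma^2+\sigma'^2}{2\sigma\sigma'}+\frac{\|\mu-\mu'\|^2}{\sigma^2+\sigma'^2}.$$

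(b) Take Gaussians $G_i$ and reals $c_i$ with $\sum_ic_i=0$. Put $a_{ij}=\sigma_i^2+\sigma_j^2+\|\mu_i-\mu_j\|^2/d$. The matrix $(e^{-ta_{ij}})$ is a diagonally rescaled Gaussian kernel matrix, so it is positive semidefinite. The terms $\log(2\sigma_i\sigma_j)$ cancel in the sum below, and $\log a=\int_0^\infty(e^{-t}-e^{-ta})\,dt/t$. Hence,

$$\sum_{i,j}c_ic_j\Psi(G_i,G_j)=-d\int_0^\infty\sum_{i,j}c_ic_je^{-ta_{ij}}\,\frac{dt}t\le0.$$

Since also $\Psi(G,G)=0$, Schoenberg's theorem [16] shows that $\Psi$ is a squared Hilbert-space distance. Both claims follow.

(c) By translating and scaling, assume $G_0=\mathcal N(0,I_d)$. Define $T\ge0$ by $d\log\cosh T=r$, and let $R=\mathcal N(0,e^{2T}I_d)$. The condition $\Psi(G,G_0)\le r$ reads $\sigma^2+\|\mu\|^2/d\le2\sigma\cosh T-1$. It forces $\sigma\in[e^{-T},e^T]$ and

$$D(G\|R)\le d\Big(T-\log\sigma+\tfrac12e^{-2T}(2\sigma\cosh T-1)-\tfrac12\Big).$$

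The right side is convex in $\sigma$. Its values at the two endpoints are $0$ and $d\big(2T-\frac12(1-e^{-4T})\big)$. The latter is at most $8d\log\cosh T$, since both vanish at $T=0$ and $2(1-e^{-4T})\le8\tanh T$. Finally, data processing gives $D(G\|R)\ge G(\mathcal E)\log(1/R(\mathcal E))-\log2$, which implies (3). ∎

We can now eliminate the supersample. Write $\Psi_u(\mathbf z,\mathbf z')=\Psi(G(\mathbf z,u),G(\mathbf z',u))$. We call a Gaussian scheme an *$(\epsilon,\kappa)$-scheme* if, for every realizable $P$ and independent $\mathbf Z,\mathbf Z'\sim P^n$,

$$\mathbb E[L_P(W)]\le\epsilon,\qquad \mathbb E\big[\min\{1,\Psi_U(\mathbf Z,\mathbf Z')/n\}\big]\le\kappa. \tag{4}$$

**Lemma 2.** *Suppose that one of the three bounds satisfies $\mathbb E[B]\le\beta$ for every realizable $P$. Then (4) holds with $\epsilon=\beta+1/(\lambda n)$ and $\kappa=32(\beta+1/n)$. Furthermore, every scheme satisfies $\mathbb E[\Psi_U(\mathbf Z,\mathbf Z')]\le4\mathbb E[K]$.*

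*Proof:* Let $L=L_{\mathbf Z(\bar{\mathbf S})}(W)$, whose mean is $\mathbb E[L_P(W)]$. By (1) and $x_+\le e^x$, we have $\mathbb E[(L-b)_+]\le1/(\lambda n)$. The first inequality in (4) now follows from

$$L\le B_{\rm sd}+(L-b)_+,\qquad \mathbb E_G[L]\le B_{\rm pb}+\mathbb E_G[(L-b)_+],\qquad \mathbb E[L]\le B_{\rm av}.$$

Next, let $\psi=\Psi(G,Q)$. We claim that $\mathbb E[\min\{1,\psi/n\}]\le8(\beta+1/n)$. For $B_{\rm pb}$ and $B_{\rm av}$, this follows from $\psi\le K$. For $B_{\rm sd}$, Markov's inequality and Lemma 1(a) give

$$G(\imath\le\psi/4)\le e^{\psi/8}\,\mathbb E_G[e^{-\imath/2}]\le e^{-\psi/8}.$$

Thus, either $\psi<8$ or $\mathbb E_G[B_{\rm sd}]\ge\frac18\min\{1,\psi/n\}$, which proves the claim.

Finally, let $G'=G(\mathbf Z(\bar{\mathbf S}),U)$. The two halves of the supersample are independent, and $(G',Q)$ has the same law as $(G,Q)$. The remaining statements follow from $\Psi(G,G')\le2\Psi(G,Q)+2\Psi(G',Q)$. ∎

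The three nontrivial lower bounds are consequences of (4). Following [17], we call $\{x_1,\dots,x_N\}$ a *star* if there are $h_0,\dots,h_N\in\mathcal H$ such that, for $i,j\ge1$, we have $h_j(x_i)\ne h_0(x_i)$ exactly when $i=j$.

**Theorem 1.** *Let $10\le N\le n$. Every $(\epsilon,\kappa)$-scheme on a star of size $N$ satisfies*

$$\epsilon>\frac1{8N}\qquad\text{or}\qquad\kappa>\frac{N\log(N/9)}{2688\,n^2}.$$

*Proof:* By Lemma 1(b), there are Euclidean unit vectors $F(\mathbf z)$, indexed by the finitely many training sets, with

$$\langle F(\mathbf z),F(\mathbf z')\rangle=\mathbb E\big[e^{-\Psi_U(\mathbf z,\mathbf z')/n}\big].$$

Let $\bar F(P)$ be the mean of $F$ under $P^n$. For realizable $P$,

$$\mathbb E\|F(\mathbf Z)-\bar F(P)\|^2=\mathbb E\big[1-e^{-\Psi_U(\mathbf Z,\mathbf Z')/n}\big]\le\kappa. \tag{5}$$

Fix $j\ge1$ and $y\in\{\pm1\}$. Let $P_t$ put mass $t$ on $(x_j,y)$ and spread the rest uniformly over the examples $(x_i,h_0(x_i))$ with $i\ne j$. It is realized by $h_0$ or $h_j$, and at $t=0$ it does not depend on $y$. The score $\frac d{dt}\log P_t^n(\mathbf Z)$ has mean zero and variance $n/(t(1-t))$. As in the Cramér–Rao bound, the Cauchy–Schwarz inequality and (5) give

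$$\Big\|\frac d{dt}\bar F(P_t)\Big\|\le\sqrt{\frac{\kappa n}{t(1-t)}}.$$

The integral of the right side over $[0,1/N]$ is at most $\pi\sqrt{\kappa n/N}$.

Let $P^{(j)}$ be uniform on the star with labels $h_j$. Integrating for both values of $y$, we obtain $\|\bar F(P^{(j)})-\bar F(P^{(0)})\|\le2\pi\sqrt{\kappa n/N}$. For independent training sets $\mathbf Z^{(j)}$ drawn from $P^{(j)}$, it follows that

$$\mathbb E\big[1-e^{-\Psi_U(\mathbf Z^{(j)},\mathbf Z^{(0)})/n}\big]=\tfrac12\mathbb E\|F(\mathbf Z^{(j)})-F(\mathbf Z^{(0)})\|^2\le\kappa+\frac{2\pi^2\kappa n}N\le\frac{21\kappa n}N.$$

Suppose that both alternatives in the theorem fail, and let $r=\frac1{16}\log(N/9)$. Since $1-e^{-r/n}\ge r/(2n)$, Markov's inequality yields

$$\Pr\big[\Psi_U(\mathbf Z^{(j)},\mathbf Z^{(0)})>r\big]\le\frac{42\kappa n^2}{Nr}\le\frac14.$$

Let $\mathcal E_j$ be the set of $w$ for which $f_w=h_j$ on the star. Outside $\mathcal E_j$, the loss under $P^{(j)}$ is at least $1/N$. Hence, $G(\mathbf Z^{(j)},U)(\mathcal E_j)\ge1/2$ with probability at least $1-2N\epsilon\ge3/4$.

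Put $R=R(G(\mathbf Z^{(0)},U),r)$. With probability at least $1/2$, inequality (3) applies and gives $R(\mathcal E_j)\ge e^{-16r}/4$. Thus, $\mathbb E[R(\mathcal E_j)]\ge9/(8N)$ for every $j\ge1$. This is impossible, since the $N$ sets $\mathcal E_j$ are disjoint. ∎

In particular, suppose that $\mathbb E[K]$ is bounded uniformly in $n$ and $P$, so that $\kappa=O(1/n)$. Taking $N$ to be a large multiple of $n/\log n$, we see that the worst-case population loss on a star of this size is at least of order $\log n/n$.

The next result shows that a sufficiently good scheme itself provides a large-margin embedding.

**Theorem 2.** *(a) Suppose there is an $(\epsilon,\kappa)$-scheme on $\mathcal X_0$ with $0<\epsilon\le1/32$ and*

$$\kappa\big(1+18\sqrt{\epsilon n}\big)\le1/12. \tag{6}$$

*Then $\mathcal H$ has margin $\rho$ on $\mathcal X_0$ for some $\rho>0$ that depends only on $n$.*

*(b) Suppose that, for some $\eta>0$, a scheme on $\mathcal X_0$ has $B_{\rm av}\le1/2-2\eta$ for all realizable $P$. Then the same holds with $\rho$ depending only on $n$ and $\eta$.*

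*Proof:* It suffices to find one distribution $\bar R$ on weights such that

$$\bar R\big(L_P\le\tfrac12-\eta\big)\ge p\quad\text{for all realizable }P, \tag{7}$$

where $p>0$ depends only on $n$ and $\eta$. Indeed, let $\phi(x)$ be the unit vector $w\mapsto f_w(x)$ in $L^2(\bar R)$. For fixed $h$, every convex combination of the vectors $h(x)\phi(x)$ equals $1-2L_P(\cdot)$ for some realizable $P$. Its norm is therefore at least $2\eta\sqrt p$. The combination $v$ of least norm satisfies $\langle v,h(x)\phi(x)\rangle\ge\|v\|^2$ for all $x$, so $v_h=v/\|v\|$ gives margin $2\eta\sqrt p$.

Fix $x_0\in\mathcal X_0$, and let $\mathbf z^y$ consist of $n$ copies of $(x_0,y)$. For a value of $r$ chosen below, we take

$$\bar R=\tfrac12\sum_{y=\pm1}\mathbb E\big[R(G(\mathbf z^y,U),r)\big].$$

Let $P$ be realized by $h$, and put $y=h(x_0)$.

(a) Take $\eta=1/4$ and $r=100n^2$. Let $\vartheta=\arcsin\sqrt{32\epsilon}$ and $m=\lceil2\vartheta\sqrt n\rceil$. Then $m\le1+18\sqrt{\epsilon n}$ and $m\le5\sqrt n$. For $j=0,\dots,m$, define the realizable distributions

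$$P_j=(1-t_j)\delta_{(x_0,y)}+t_jP,\qquad t_j=\sin^2(j\vartheta/m).$$

The Bernoulli laws with parameters $t_{j-1}$ and $t_j$ have Hellinger affinity $\cos(\vartheta/m)$. By data processing,

$$\mathrm{TV}(P_{j-1}^n,P_j^n)\le\sqrt{1-\cos^{2n}(\vartheta/m)}\le\frac{\vartheta\sqrt n}m\le\frac12. \tag{8}$$

Call a seed $u$ *good* if, for each $j=1,\dots,m$, two independent training sets from $P_j$ satisfy $\Psi_u\le n$ with probability greater than $3/4$. By (4), Markov's inequality, and (6), $U$ is good with probability at least $1-4m\kappa\ge2/3$.

Fix a good seed. For each $j\ge1$, there is a ball $A_j$ of training sets, of radius $\sqrt n$ with respect to $\sqrt{\Psi_u}$, such that $P_j^n(A_j)>3/4$. Set $A_0=\{\mathbf z^y\}$. By (8), consecutive sets $A_{j-1}$ and $A_j$ intersect. The triangle inequality then gives

$$\Psi_u(\mathbf z,\mathbf z^y)\le4m^2n\le r\quad\text{for all }\mathbf z\in A_m.$$

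Thus, for $\mathbf Z\sim P_m^n$, we have $\Psi_U(\mathbf Z,\mathbf z^y)\le r$ with probability at least $1/2$.

Since $L_{P_m}\ge32\epsilon L_P$, training on $\mathbf Z$ yields $\mathbb E[L_P(W)]\le1/32$. Hence, $G(\mathbf Z,U)(L_P\le1/4)\ge1/2$ with probability at least $3/4$. Both events hold with probability at least $1/4$, so (3) gives (7) with $p=e^{-16r}/32$.

(b) Here $\mathbb E[K]\le n$, so $\mathbb E[\Psi_U(\mathbf Z,\mathbf Z')]\le4n$ under every realizable distribution. Let $\mathbf z$ be any training set labeled by $h$. Under the equal mixture of its empirical distribution and $\delta_{(x_0,y)}$, both $\mathbf z$ and $\mathbf z^y$ have probability at least $(2n)^{-n}$. Therefore,

$$\mathbb E[\Psi_U(\mathbf z,\mathbf z^y)]\le4n(2n)^{2n}.$$

Take $r=8n(2n)^{2n}/\eta$. For $\mathbf Z\sim P^n$, we then have $\Pr[\Psi_U(\mathbf Z,\mathbf z^y)>r]\le\eta/2$.

Let $\mathcal E=\{L_P\le1/2-\eta\}$. Since $\mathbb E[L_P(W)]\le1/2-2\eta$, we have $\mathbb E[G(\mathcal E)]\ge2\eta$, and so $G(\mathcal E)\ge\eta$ with probability at least $\eta$. By (3), we obtain (7) with $p=\frac\eta4e^{-(8r+1)/\eta}$. ∎

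If $U$ is constant, it is good as soon as $\kappa<1/4$, and (6) is not needed. Without a shared seed, the bounds therefore fail to vanish for every class of zero margin. For infinite Littlestone dimension, the seed does not help either. We prove this in Appendix A by a reduction to [3].

**Theorem 3.** *If $\mathcal H$ has infinite Littlestone dimension, then for every $n$ there is a finite $\mathcal X_0$ that admits no $(1/2000,1/2000)$-scheme.*

## III. Matching Schemes and Examples

All schemes in this section have $\sigma_1=\sigma_2=1$ and $\mu_1=\mu(\mathbf Z(\mathbf S),U)$ for a training rule $\mu$, which may be defined arbitrarily on samples that are not realizable. As in [7], $\mu_2$ is the average of $\mu(\cdot,U)$ over ten fixed subsets of $\tilde{\mathbf Z}$ of size $n$.

**Theorem 4.** *Let $c=\gamma+2/\lambda$. On every finite $\mathcal X_0$, there are schemes of this form with the following guarantees for all realizable $P$.*

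*(a) If $\mathcal H$ is finite, then $B_{\rm av}\le c\,2^{|\mathcal H|}/n$.*

*(b) If $\mathcal H$ has margin $\rho$ on $\mathcal X_0$, then $B_{\rm av}\le c\sqrt{2\log n}/(\rho^2n)+\gamma/n$.*

*(c) If $\mathcal H$ has finite Littlestone dimension, then $\mathbb E[B_{\rm pb}]$ and $\mathbb E[B_{\rm sd}]$ are $O(n^{-1/3})$, uniformly in $\mathcal X_0$ and $P$.*

*Proof:* Parts (a) and (b) use no seed. Let $\operatorname{Var}(\mu)=\mathbb E\|\mu_1-\mathbb E\mu_1\|^2$. Each rerun has the law of $\mu_1$, so by convexity,

$$\mathbb E[K]=\tfrac12\mathbb E\|\mu_1-\mu_2\|^2\le2\operatorname{Var}(\mu). \tag{9}$$

(a) Group together the points that no member of $\mathcal H$ distinguishes. This gives $d\le2^{|\mathcal H|}$ cells. Let $f_w$ equal $\operatorname{sign}(w_k)$ on cell $k$. If that cell contains $N_k$ training examples, set the $k$th coordinate of $\mu$ to $\sqrt{N_k}$ times their common label. The expected number of training errors under $G$ is at most $\sum_kN_ke^{-N_k/2}\le d$. For each cell of positive probability,

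$$\operatorname{Var}\big(\sqrt{N_k}\big)\le\mathbb E\big(\sqrt{N_k}-\sqrt{\mathbb EN_k}\big)^2\le\frac{\operatorname{Var}(N_k)}{\mathbb EN_k}\le1.$$

Hence, $\operatorname{Var}(\mu)\le d$, and (9) gives the result.

(b) Let $f_w(x)=\operatorname{sign}\langle w,\phi(x)\rangle$ and $M=\sqrt{2\log n}$. For the training examples $(x_i,y_i)$, put $a_i=y_i\phi(x_i)$, and let $\mu$ minimize

$$\tfrac12\|w\|^2+\sum_{i=1}^n\big(M-\langle w,a_i\rangle\big)_+.$$

By optimality, $\mu=\sum_i\alpha_ia_i$ with $\alpha_i\in[0,1]$, where $\alpha_i=1$ if $\langle\mu,a_i\rangle<M$ and $\alpha_i=0$ if $\langle\mu,a_i\rangle>M$. Let $A=\sum_i\alpha_i$, and let $h$ realize $P$. Then

$$\rho^2A^2\le\langle v_h,\mu\rangle^2\le\|\mu\|^2=\sum_i\alpha_i\langle\mu,a_i\rangle\le MA,$$

so $A\le M/\rho^2$. At most $A$ examples have $\langle\mu,a_i\rangle<M$. Each of the others is misclassified under $G$ with probability at most $e^{-M^2/2}=1/n$. The expected number of training errors is thus at most $M/\rho^2+1$.

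Let $\mu^{-i}$ minimize the objective without its $i$th loss term. That objective is $1$-strongly convex and has the subgradient $\alpha_ia_i$ at $\mu$, so $\|\mu-\mu^{-i}\|\le\alpha_i$. The Efron–Stein inequality gives

$$\operatorname{Var}(\mu)\le\sum_i\mathbb E\|\mu-\mu^{-i}\|^2\le\mathbb E[A]\le M/\rho^2,$$

and we conclude by (9).

(c) We use the global stability theorem [18, Thm. 10]. It provides $C\in\mathbb N$ and $\eta\in(0,1)$, depending only on the Littlestone dimension, with the following property. For each integer $q\ge2$, there is a randomized algorithm using $Cq$ examples that, under every realizable $P$, returns some fixed classifier of loss at most $1/q$ with probability at least $\eta$.

Restrict the output of this algorithm to $\mathcal X_0$, and discard it unless it labels $q$ further examples correctly. Let $p(g)$ be the probability that the classifier $g$ is returned and kept. Then

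$$\max_gp(g)\ge\eta(1-1/q)^q\ge\eta/4,\qquad p(g)\le e^{-qL_P(g)}. \tag{10}$$

Let $q=\lceil n^{1/3}\rceil$ and $m=\lfloor n/((C+1)q)\rfloor$, where we may assume that $n$ is large. Run the procedure on $m$ disjoint batches, and let $\hat p(g)$ be the frequency of $g$. The seed holds independent coins for these runs and an independent threshold $\tau$, uniform on $[\eta/8,\eta/4]$.

Fix an order on the classifiers. Let $\hat g$ be the first $g$ with $\hat p(g)\ge\tau$, or a fixed default if there is none. Let $g^*$ be the first $g$ with $p(g)\ge\tau$. By (10), $g^*$ exists and $L_P(g^*)\le\log(8/\eta)/q$. It depends only on $P$ and $\tau$.

At most $16/\eta$ classifiers have $p(g)\ge\eta/16$. For each of them, $\tau$ separates $p(g)$ from $\hat p(g)$ with probability at most $\frac8\eta\mathbb E|\hat p(g)-p(g)|\le4/(\eta\sqrt m)$. For any other classifier, Chebyshev's inequality gives $\Pr[\hat p(g)\ge\eta/8]\le256p(g)/(\eta^2m)$. Summing, we find that

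$$\Pr[\hat g\ne g^*]\le\frac{320}{\eta^2\sqrt m}=O(n^{-1/3}).$$

Now take $d=|\mathcal X_0|$, $f_w(x)=\operatorname{sign}(w_x)$, and $\mu=\sqrt{2\log n}\;\hat g$. Outside an event of probability $O(n^{-1/3})$, the training run and all ten reruns return $g^*$. In that case, $G=Q$, so $\imath=0$, and

$$\mathbb E_G[L_{\mathbf Z(\mathbf S)}(W)]\le L_{\mathbf Z(\mathbf S)}(g^*)+1/n.$$

Since $g^*$ is independent of the data, the right side has mean $O(n^{-1/3})$. On the exceptional event, both bounds are at most $1$. ∎

Combining these results, we obtain the classification.

**Corollary 1.** *Table I holds for every class with $|\mathcal H|\ge3$.*

*Proof:* Since $\mathbb E_G[\imath_+]\le K+1$, both $\mathbb E[B_{\rm pb}]$ and $\mathbb E[B_{\rm sd}]$ are at most $B_{\rm av}+O(1/n)$. Theorem 4 therefore gives all the upper bounds. We prove the lower bounds row by row.

*First row.* For $B_{\rm pb}$, the confidence term alone is of order $1/n$. The same order follows for $B_{\rm sd}$ because $G(\imath\le\frac12\log\delta)\le\sqrt\delta$. For $B_{\rm av}$, note that among three concepts there are two that agree at some $x_0$ and differ at some $x_1$. Put mass $1/(n+1)$ on $x_1$ and the rest on $x_0$. Then $x_1$ is unseen with probability at least $1/e$, so the expected loss is at least $1/(2e(n+1))$ for one of the two concepts.

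*Second row.* The class contains stars of every size, by a standard Ramsey argument (cf. [19]). Starting from $\mathcal H$, choose a point $x_j$ on which the current infinite class is not constant, a label $y_j$ that infinitely many members assign to it, and a member $h_j$ with $h_j(x_j)=-y_j$. Continue with the members that assign $y_j$. Then $h_j(x_i)=y_i$ for $i<j$.

Pass to an infinite subsequence on which all $y_i$ equal some $y$, and $h_j(x_i)$ has the same value for all $i>j$. If that value were $-y$, the class would contain thresholds on arbitrarily many points, and its Littlestone dimension would be infinite. So the value is $y$, and $\{x_1,\dots,x_N\}$ is a star with $h_0=h_{N+1}$. Now apply Lemma 2 and Theorem 1 with $N=\lceil n/\sqrt{\log n}\rceil$.

*Third row.* The values $\epsilon=\kappa=n^{-1/3}/50$ satisfy the conditions of Theorem 2(a), since $1/50+18/50^{3/2}<1/12$. As the class has zero margin, some finite $\mathcal X_0$ admits no such scheme. Lemma 2 then gives $V_n(\mathcal H)=\Omega(n^{-1/3})$. For $B_{\rm av}$, Theorem 2(b) gives $V_n(\mathcal H)\ge1/2$.

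*Fourth row.* Combine Theorem 3 with Lemma 2. For $B_{\rm av}$, Theorem 2(b) applies again. ∎

All four rows occur. Singletons on an infinite domain have margin $1/\sqrt{10}$, with $\phi(x)=(e_x,1)/\sqrt2$ and $v_{\{a\}}=(2e_a,-1)/\sqrt5$. Thresholds on the line have infinite Littlestone dimension.

For the third row, consider the indicators of lines in the projective plane over the algebraic closure of $\mathbb F_2$. Two points determine a line, so the Littlestone dimension is at most $2$. For each $q=2^k$, the plane contains a subplane with $N=q^2+q+1$ points and lines. Its incidence matrix $A$ satisfies $AA^{\mathsf T}=qI+J$, where $J$ is the all-ones matrix. With $p=(q+1)/N<1/2$, the matrix $A-pJ$ thus has operator norm $\sqrt q$. An embedding with margin $\rho$ satisfies

$$2\rho N(q+1)(1-p)\le\sum_{h,x}(A_{hx}-p)\langle v_h,\phi(x)\rangle\le N\sqrt q.$$

Hence, $\rho\le1/\sqrt q$, and the class has zero margin.

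Singletons, lines, and thresholds all have stable compression schemes of size at most two. By [5, Thm. 3.4], the corresponding learners have conditional mutual information at most $4\log2$. Encoding their outputs with Gaussian noise, as in Theorem 4(c), cannot increase this quantity and adds at most $1/n$ to the training loss. With the exact marginal as prior, all three examples therefore have rate $1/n$. Their separation in Table I is caused entirely by the Gaussian prior.

## IV. Conclusion

We have determined the best rate that the random-subset bounds of [7] can attain for each concept class when the posterior and the prior are isotropic Gaussians. The rate $1/n$ is attainable only for finite classes. Any rate faster than $n^{-1/3}$ implies a large-margin embedding, in which case a support vector machine is order-optimal for every infinite class. A seed shared with the prior extends the reach of the tail bounds to all classes of finite Littlestone dimension, but does not help the average bound.

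These are worst-case statements, and they do not conflict with nonvacuous bounds on a particular data set. Appendix B extends the last two rows of Table I, for $B_{\rm pb}$ and $B_{\rm av}$, to arbitrary covariance matrices and to the search over prior variances used in [7]. We have not determined the exact rate in the second row for these larger families.

## Appendix A: Proof of Theorem 3

We use two known results.

- By a theorem of Shelah (see [20]), a class of infinite Littlestone dimension contains, for every $N$, all thresholds on some ordered set of $N$ points.
- By [3, Thm. 2], for every sample size greater than one and every $c>0$, the following holds if $N$ is large enough. For any map from samples to distributions on $\{\pm1\}^N$, there is a threshold-realizable $P$ such that, for every fixed prior, with probability at least $1/16$ the output has loss above $1/5$ or divergence from the prior above $c$.

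Given a $(1/2000,1/2000)$-scheme on such a set, we construct a learner that contradicts the second result. Its sample size and divergence bound depend only on $n$.

Let $\pi_{\mathbf z}$ be the law of $f_W$ for $W\sim G(\mathbf z,U)$, and let $\pi'_{\mathbf z}$ be its law for $W\sim R(G(\mathbf z,U),n)$. Both laws are averaged over $U$. Put $\eta=e^{-8n-1}/8$, and choose $v$ with $2e^{-v/200}\le\eta/2000$. The learner splits its sample into $\mathbf Z,\mathbf Z',\mathbf Z''$, of sizes $n,n,v$, and forms

$$\nu(f)=\sqrt{\pi_{\mathbf Z}(f)\,\pi'_{\mathbf Z'}(f)}.$$

This measure has total mass at most $1$. The output $\hat\nu$ is its normalized restriction to $\{f:L_{\mathbf Z''}(f)\le1/10\}$, or an arbitrary distribution if that restriction vanishes. Fix a realizable $P$, and take $\bar\pi=\mathbb E[\pi_{\mathbf Z}]$ as prior. We identify three events.

First, let $\mathcal E=\{w:L_P(w)\le1/20\}$, $G=G(\mathbf Z,U)$, and $R=R(G(\mathbf Z',U),n)$. By (4), the conditions $G(\mathcal E)\ge1/2$ and $\Psi_U(\mathbf Z,\mathbf Z')\le n$ both hold except with probability $41/2000$ or less. When they hold, $D(G\|R)\le8n$, and Jensen's inequality gives

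$$\int_{\mathcal E}\sqrt{dG\,dR}\ge G(\mathcal E)\exp\Big(-\frac{\mathbb E_G[(\log\frac{dG}{dR})_+]}{2G(\mathcal E)}\Big)\ge\tfrac12e^{-8n-1}=4\eta.$$

With probability at least $0.959$ over $(\mathbf Z,\mathbf Z')$, the two conditions hold with conditional probability at least $1/2$ over $U$. The Cauchy–Schwarz inequality, applied over $(U,w)$ for each classifier, then shows that

$$\nu(L_P\le1/20)\ge2\eta. \tag{11}$$

Second, by the inequalities of Hoeffding and Markov, with probability at least $0.99$,

$$\nu\big(|L_{\mathbf Z''}-L_P|>1/20\big)\le\eta/20. \tag{12}$$

Third, independence of $\mathbf Z$ and $\mathbf Z'$ gives $\mathbb E\sum_f\nu(f)^2/\bar\pi(f)\le1$. Here, the sum runs over the support of $\bar\pi$, which almost surely contains that of $\nu$. Thus, with probability at least $0.99$,

$$\sum_f\nu(f)^2/\bar\pi(f)\le100. \tag{13}$$

Suppose that (11)–(13) hold. The normalizing constant of $\hat\nu$ is then at least $\eta$. Moreover, $\hat\nu(L_P>3/20)\le1/20$, so the loss of $\hat\nu$ is at most $1/5$. Finally,

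$$D(\hat\nu\|\bar\pi)\le\log\sum_f\frac{\hat\nu(f)^2}{\bar\pi(f)}\le\log\frac{100}{\eta^2}.$$

The total failure probability is at most $0.061<1/16$, which is a contradiction for large $N$. ∎

## Appendix B: General Covariances and Variance Search

Let the posterior and the prior have arbitrary positive definite covariances. For a fixed finite set $\mathcal C\subset(0,\infty)$, redefine

$$K=\log|\mathcal C|+\min_{c\in\mathcal C}D\big(G\,\|\,\mathcal N(\mu_2,c\Sigma_2)\big).$$

This includes the union bound over 27 variances in [7]. The new $K$ dominates the divergence from the uniform mixture of the candidate priors. Hence, $B_{\rm pb}$ and $B_{\rm av}$ remain valid, and they control the population loss as in Lemma 2. We show that the last two rows of Table I persist for these two bounds. The scheme in Theorem 4(c) still applies, so only the lower bounds need attention.

Join any two Gaussians by an edge of length $\sqrt{\min\{D(G\|G'),D(G'\|G)\}}$. Also join $\mathcal N(\mu,c\Sigma)$ and $\mathcal N(\mu,c'\Sigma)$, for $c,c'\in\mathcal C$, by a *rescaling edge* of length $1$. Redefine $\sqrt\Psi$ as the infimum of path lengths. If $K'$ denotes $K$ with $\bar{\mathbf S}$ in place of $\mathbf S$, then

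$$\Psi_U(\mathbf Z(\mathbf S),\mathbf Z(\bar{\mathbf S}))\le3(K+K'+1).$$

So (4) holds with $\kappa=6\beta+3/n$, and $\mathbb E[\Psi_U]\le6\mathbb E[K]+3$. Beyond this, Theorems 2 and 3 use only the triangle inequality and Lemma 1(c). In the latter, $8r$ may be replaced by any finite function of $r$ that does not depend on $d$. We now establish such a bound.

By affine invariance, let $G_0=\mathcal N(0,I_d)$. If $\Psi(G,G_0)\le r$, there is a path from $G_0$ to $G$ of length at most $\ell=\sqrt r+1$. It has at most $\ell$ rescaling edges. The accumulated scale factor therefore stays in a finite set $\Xi$ that depends only on $\ell$ and $\mathcal C$.

Consider any other edge, of length $s$, between covariances $\Sigma$ and $\Sigma'$. Let $a$ be the vector of logarithms of the eigenvalues of $\Sigma^{-1}\Sigma'$. Since $e^x-1-x\ge x^2/(2+|x|)$ for all real $x$, the formula for the Gaussian divergence gives $\|a\|^2/(2+\|a\|)\le2s^2$. Hence, $\|a\|\le2s+2s^2$.

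The quantity $\|a\|$ is a metric on positive definite matrices [21, Ch. 6], and it is unchanged when both matrices are scaled by the same factor. After division by its accumulated factor, every covariance on the path thus satisfies $\|\log\Sigma\|_F\le T$, where $T=2\ell+2\ell^2$.

In particular, all covariances on the path are at most $\Lambda I_d$, where $\Lambda=e^T\max\Xi$. An edge of length $s$ therefore moves the mean by at most $s\sqrt{2\Lambda}$. If $\xi\in\Xi$ is the final factor, we obtain

$$D\big(G\,\|\,\mathcal N(0,\xi I_d)\big)\le\frac{T^2e^T}4+\frac{\ell^2\Lambda}{\min\Xi}.$$

Let $R(G_0,r)$ be the uniform mixture of $\mathcal N(0,\xi I_d)$ over $\xi\in\Xi$. This adds at most $\log|\Xi|$ to the divergence, and the resulting bound does not depend on $d$. ∎
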